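# The Cost of Combined Faults in Recurrent Neural Network Implementations of Finite-State Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Omlin and Giles made second-order recurrent implementations of $n$-state automata tolerant to $k$ stuck-at-zero faults with about $kn$ neurons. They argued that this replication is unavoidable and asked whether higher-order weights could reduce it. We consider networks that take one step per symbol and answer through one response neuron, which is not itself stuck. Sizes are worst-case over all alphabets; the lower bounds use fewer than $2n$ symbols and require $n$ to be large.

We prove that second-order networks tolerating $k\ge1$ stuck neurons or weights *together with* relative weight errors $\varepsilon\le 1/2$ need
$$\Theta(n+k\sqrt n+\varepsilon kn)$$
neurons. Thus neither kind of fault forces replication, but their combination does. With products of $d\ge2$ state neurons, the size drops to $\Theta((kn)^{1/d})$, for fixed $d$, fixed $\varepsilon,\beta>0$ and $k\le n^{1/(d-1)-\beta}$. For the higher-order version of the Boolean model of Omlin and Giles we also find the leading constant in this range of $k$. In that model, the optimal third-order size equals the size of an optimal Ruzsa–Szemerédi graph, up to a constant factor and a shift of $n$ by three.

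## 1 INTRODUCTION

An analog network that stores the state of a deterministic finite-state automaton (DFA) must cope with dead components and with inaccurate weights. Omlin and Giles [12] studied these defects one at a time. They handled inaccurate weights without extra neurons, and masked $k$ dead neurons by giving every state $k+1$ neurons of its own. Their argument that no smaller design exists uses a Boolean approximation in which every neuron computes a disjunction. They left open whether higher-order products can do better.

We show that the cost of dead components is governed by the accuracy of the weights. With exact weights of both signs, $O(n)$ neurons tolerate $\sqrt n$ stuck-at-zero faults. If the weights may also be off by a fixed percentage, then $\Omega(kn)$ neurons are needed for some DFAs with fewer than $2n$ symbols. This bound allows arbitrary real weights and arbitrary analog representations of the states. Theorem 5.1 gives the whole trade-off between these cases. Higher-order products escape the bound: in the third-order Boolean model, $(1+o(1))\sqrt{2(k+1)n}$ neurons are necessary and sufficient in the worst case when $k\le n^{1-\beta}$.

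The size of fault-free networks was studied in [1, 8, 9]. Over a fixed alphabet, and with several steps per symbol, $O(\sqrt n)$ neurons suffice [8, 9]. Those networks can be replicated, but their size grows with the alphabet; the neuron counts in [12] and here do not. Replication is also the mechanism used in recent work on noisy threshold networks [11]. Raviv et al. [13] protect threshold neurons against erasures by coding their inputs, using a margin condition similar to our Definition 5.1. Cotteret et al. [5] represent automaton states by dense random vectors and observe robustness to random weight noise. We know of no earlier tight bound for the combined faults, and of no earlier link between this problem and induced matchings. The dense graphs we use are due to Alon, Moitra and Sudakov [3].

Sections 2 and 3 define the networks and the faults. Section 4 proves the lower bound, and section 5 gives a matching second-order design. Section 6 treats higher orders. A summary and an open problem close the paper.

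## 2 AUTOMATA AND NETWORKS

A DFA $M=\langle\Sigma,Q,q_1,F,\delta\rangle$ has $m$ symbols, $n$ states, a start state $q_1$, accepting states $F$ and a transition function $\delta$.

A *network of order $d+1$* has state neurons $S_1,\dots,S_N$, a response neuron $S_0$, and a fixed initial state in $[0,1]^{N+1}$. The input is one-hot, so the current symbol $a$ selects a set of weights:
$$S_i^{(t+1)}=h\Big(b_i+\sum_T W_{iTa}\prod_{j\in T}S_j^{(t)}\Big),\qquad h(x)=\frac1{1+e^{-x}}. \tag{1}$$
Here $T$ ranges over the $\binom{N+1+d}{d}$ multisets of at most $d$ indices. The argument of $h$ is the *net input*. A string is accepted if $S_0>1/2$ after its last symbol. The networks of [12] have $d=1$.

We write $[\,\cdot\,]$ for the $0/1$ value of a condition, applied entrywise to matrices.

## 3 FAULT MODELS

We allow the three faults of [12] to occur together. Throughout, $k\ge1$ and $0\le\varepsilon\le1/2$.

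**Definition 3.1** *In a $(k,\varepsilon)$-fault pattern, at most $k$ state neurons and weights in total are stuck at zero. Every other weight, and every bias, is multiplied by its own factor in $[1-\varepsilon,1+\varepsilon]$. A network is a $(k,\varepsilon)$-tolerant implementation of $M$ if it accepts the language of $M$ under every such pattern.*

The pattern is fixed before the input is read. The response neuron cannot be stuck, although its weights can. In our designs, this exemption can be removed by taking the disjunction of $k+1$ copies of that neuron.

Let $N_d(n,k,\varepsilon)$ be the least $N$ such that every $n$-state DFA, over any alphabet, has a $(k,\varepsilon)$-tolerant implementation of order $d+1$ with $N$ state neurons. Put
$$\Phi=n+k\sqrt n+\varepsilon kn .$$

## 4 THE EFFECT OF COMBINED FAULTS

We show that the decisions of a tolerant neuron can usually be recovered from a small random sample of its inputs. A counting argument then shows that the sample cannot be too small. Combining random dimension reduction with counting is familiar from the study of Euclidean margins [4]. Here there is no bound on the weights or on their ratios, and a fault can only remove a term.

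### 4.1 Sampling a Net Input

Let $y\in\mathbb R_{\ge0}^D$ with $D\ge k$. Let $s(y)$ be the sum of its coordinates, and let $s_k(y)$ be the sum without the $k$ largest. Choose a set $J$ by keeping each index independently with probability $\rho\in(0,1/2]$. Put
$$\hat s(y)=\frac1\rho\sum_{j\in J}y_j,\qquad \theta=\max\{\varepsilon,\,k/D\}.$$

**Lemma 4.1** *We have*

*(a) $\Pr[\hat s(y)<(1-\varepsilon)s_k(y)]\le 1/(\rho k\theta)$;*

*(b) $\Pr[\hat s(y)\le s(y)]\ge1/128$.*

Part (b) is a simple relative of Feige's inequality [7].

Proof: Assume $y_1\ge\dots\ge y_D$.

(a) Let $\tau=y_k$. If $\tau=0$ there is nothing to prove. Otherwise let $y'_j=\min\{y_j,\tau\}$ and $s'=s(y')=s_k(y)+k\tau$. Then $\hat s(y)\ge\hat s(y')$, and $\hat s(y')$ has mean $s'$ and variance at most $\tau s'/\rho$. The event requires $\hat s(y')$ to fall below its mean by more than
$$\Delta=k\tau+\varepsilon s_k(y).$$
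We have $\Delta\ge\varepsilon s'$ and $\Delta\ge k\tau\ge ks'/D$. Hence $\Delta^2\ge k\tau\cdot\theta s'$, and Chebyshev's inequality gives (a).

(b) Let $j_0=\lceil1/\rho\rceil$. With probability at least $(1-\rho)^{1+1/\rho}\ge1/8$, no index $j\le j_0$ is kept. This settles the case $D\le j_0$. Otherwise put
$$\omega=y_{j_0}/\rho\le y_1+\dots+y_{j_0},\qquad Y=\sum_{j>j_0}y_j\big([j\in J]/\rho-1\big).$$
If no index $j\le j_0$ is kept and $Y\le\omega$, then $\hat s(y)\le s(y)$. These two events are independent, so it suffices to show that $\Pr[Y\le\omega]\ge1/16$.

The terms of $Y$ are independent, have mean zero, and are at most $\omega$ in absolute value. Let $V=\mathbb EY^2$. If $V\le\omega^2$, Cantelli's inequality gives $\Pr[Y\le\omega]\ge1/2$. If $V>\omega^2$, then $\mathbb EY^4\le3V^2+\omega^2V\le4V^2$, and Hölder's inequality gives
$$\mathbb E|Y|\ge V^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt V/2.$$
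The negative part of $Y$ therefore has mean at least $\sqrt V/4$. By the Cauchy–Schwarz inequality, $\Pr[Y<0]\ge1/16$. ∎

A single sample can greatly overestimate $s(y)$, so we take the minimum of $r=640$ independent estimates $\hat s_1,\dots,\hat s_r$. If $\rho=10^5/(k\theta)\le1/2$, then
$$(1-\varepsilon)s_k(y)\le\min_i\hat s_i(y)\le s(y) \tag{2}$$
fails with probability at most $r/10^5+(127/128)^r<0.014$.

### 4.2 Counting Sampled Decisions

**Definition 4.1** *An $\ell\times\ell$ binary matrix is $\alpha$-simple if it differs in at most $\ell^2/10$ entries from a matrix*
$$\bigvee_{j=1}^r\bigwedge_{i=1}^r\,[X^{ij}>0],$$
*where each $X^{ij}$ is a real matrix of rank at most $\alpha\ell$.*

The next count follows the sign-rank argument of Alon, Frankl and Rödl [2]. It uses Warren's theorem [17]: if $p\ge v$, then $p$ real polynomials of degree at most two in $v$ variables have at most $(8ep/v)^v$ sign patterns without zeros.

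**Lemma 4.2** *There is a constant $\alpha>0$ such that, for all large $\ell$, at most $2^{0.6\ell^2}$ matrices are $\alpha$-simple.*

Proof: Take $\alpha\le1/4$ and $\ell\ge1/\alpha$. Subtracting a small positive constant from all entries of $X$ removes its zeros, preserves $[X>0]$, and raises the rank by at most one. The rank is then at most $\kappa=\lfloor2\alpha\ell\rfloor$, so the entries are quadratic polynomials in $2\ell\kappa$ variables. The number of choices for $[X>0]$ is thus at most
$$(4e\ell/\kappa)^{2\ell\kappa}\le(2e/\alpha)^{4\alpha\ell^2}.$$
Choose $\alpha$ so that $(2e/\alpha)^{4\alpha r^2}\le2^{0.1}$. The $r^2$ patterns can then be chosen in at most $2^{0.1\ell^2}$ ways, and the exceptional entries in at most $2^{0.47\ell^2}$ ways. ∎

We fix this $\alpha$ and call such matrices *simple*.

**Lemma 4.3** *Let $A$ be an $\ell\times\ell$ binary matrix that is not simple, with $\ell\ge6/\alpha$. Let $x_u\in\mathbb R^D_{\ge0}$ and $w_v\in\mathbb R^D$, and let $G$ be a real matrix of rank at most 3. Suppose that*
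$$A_{uv}=\Big[G_{uv}+\sum_jz_jw_{vj}x_{uj}>0\Big] \tag{3}$$
*for all $u,v$ and all $z$ with at most $k$ coordinates equal to zero and the others in $[1-\varepsilon,1]$. Then $D\ge c(\ell+k\sqrt\ell+\varepsilon k\ell)$ for an absolute constant $c>0$.*

Proof: Taking $z=(1,\dots,1)$ shows that $D+3>\alpha\ell$, so $D\ge\alpha\ell/2$. Also $D>k$, since otherwise $z=0$ would show that $A$ is simple. It suffices to prove
$$D\ge c'k\theta\ell \tag{4}$$
for an absolute constant $c'>0$, because this gives both $D\ge c'\varepsilon k\ell$ and $D^2\ge c'k^2\ell$.

Let $\rho=10^5/(k\theta)$. If $\rho>1/2$, then (4) follows from $D\ge\alpha\ell/2$. Otherwise draw independent samples $J_1,\dots,J_r$, and use the same samples for all entries of $A$.

For an entry $(u,v)$, let $y^+$ and $y^-$ be the positive and negative parts of the vector $(w_{vj}x_{uj})_j$. We claim that if both satisfy (2), then
$$A_{uv}=\big[G_{uv}+\min_i\hat s_i(y^+)-\min_j\hat s_j(y^-)>0\big]. \tag{5}$$
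If $A_{uv}=1$, let $z$ delete the $k$ largest positive terms (all of them, if there are fewer) and multiply the remaining positive terms by $1-\varepsilon$. Then (3) gives
$$G_{uv}+(1-\varepsilon)s_k(y^+)-s(y^-)>0.$$
If $A_{uv}=0$, doing the same to the negative terms gives
$$G_{uv}+s(y^+)-(1-\varepsilon)s_k(y^-)\le0.$$
In both cases (2) yields (5).

The expected number of entries violating (5) is at most $0.028\ell^2$. The expected size of $J=\bigcup_iJ_i$ is at most $r\rho D$. By Markov's inequality, some choice of samples has at most $\ell^2/10$ violations and $|J|\le2r\rho D$.

Put $X^{ij}_{uv}=G_{uv}+\hat s_i(y^+)-\hat s_j(y^-)$. The right side of (5) equals $\bigvee_j\bigwedge_i[X^{ij}_{uv}>0]$. Because $x_u\ge0$, the number $X^{ij}_{uv}-G_{uv}$ is the inner product of $x_u$, restricted to $J$, with a vector that depends only on $v,i,j$. So $X^{ij}$ has rank at most $|J|+3$. Since $A$ is not simple, $2r\rho D+3>\alpha\ell$. This gives $D\ge\alpha\ell/(4r\rho)$, which is (4). ∎

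### 4.3 Automata That Need Many Neurons

Let $\ell=n-3$. For an $\ell\times\ell$ binary matrix $A$, let $M_A$ have symbols $a_1,\dots,a_\ell,a'_1,\dots,a'_\ell$ and accept
$$\{a_ua'_v: A_{uv}=1\}.$$
Its $n$ states are a start state, one state for each $u$, an accepting state and a dead state.

**Theorem 4.1** *Fix $d\ge1$ and let $n$ be large. For all but a fraction $2^{-0.4\ell^2}$ of the matrices $A$, every $(k,\varepsilon)$-tolerant implementation of $M_A$ of order $d+1$ satisfies*
$$\binom{N+1+d}{d}=\Omega(\Phi)\qquad\text{and}\qquad N>k .$$

Proof: Let $A$ be any matrix that is not simple. Let $x_u$ list the values of all products in (1) after the fault-free network has read $a_u$. Put $w_v=(W_{0Ta'_v})_T$ and $G_{uv}=b_0$. Faults in the weights $w_v$ have no effect while $a_u$ is read. Correctness on $a_ua'_v$ under these faults therefore gives (3), and Lemma 4.3 gives the first bound.

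If $N\le k$, all state neurons may be stuck. The final net input of $S_0$ is then a linear combination of $1,S_0,\dots,S_0^d$, with coefficients depending only on $v$. These net inputs form a matrix of rank at most $d+1$, so $A$ would be simple. ∎

For second-order networks, stuck weights can be replaced by stuck neurons in two natural settings. The second is the setting of binary state encodings considered in [12].

**Corollary 4.1** *Let $d=1$ and let $n$ be large. Suppose that weights are perturbed but only neurons are stuck. Some $M_A$ still requires $N=\Omega(\Phi)$ in each of the following cases:*

*(a) neurons may become stuck while a string is being read;*

*(b) $h$ is replaced by $[x>0]$, the DFA states have distinct binary codes, and every healthy neuron must always output its bit of the current code. Here it does not matter how acceptance is read from the code.*

Proof: By Lemma 4.2, choose $A$ so that neither $A$ nor its complement is simple.

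In case (a), let neurons become stuck between the two symbols. This deletes their terms from the net input of $S_0$. Put the constant terms and the term of $S_0$ into $G$, and apply Lemma 4.3.

In case (b), choose a neuron $S_i$ on which the codes of the accepting and dead states differ, and keep it healthy. After $a_ua'_v$ it outputs $A_{uv}$ for all $u,v$, or $1-A_{uv}$ for all $u,v$. The network state after $a_u$ is a fixed code with the stuck coordinates set to zero. Put the constant terms and the terms of $S_0$ and $S_i$ into $G$, and apply Lemma 4.3 to the net input of $S_i$. ∎

## 5 FAULT-TOLERANT DESIGN

We divide the DFA states into groups. States in one group share their neurons through a dense code, while different groups use different neurons. The accuracy of the weights limits the group size to about $1/\varepsilon^2$.

### 5.1 Codes for a Group of States

**Definition 5.1** *Vectors $v_1,\dots,v_L\in\{0,1\}^K$ form a $(k,\varepsilon)$-code of length $K$ if for every $\sigma\in\{\pm1\}^L$ there is $w\in\{\pm1\}^K$ such that*
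$$\sigma_l\langle w,v_l\rangle\ge\varepsilon|v_l|+k+1\quad\text{for all }l,$$
*where $|v_l|$ is the number of ones in $v_l$.*

We start from the clipped Hebb rule (see [16]), which gets most signs right. As in Elton's work on sign embeddings [6], the Sauer–Shelah lemma then gives a subset on which all signs are right. That lemma [15] states that more than $\sum_{i<L}\binom{L'}i$ sign vectors on at most $L'$ coordinates show all $2^L$ patterns on some $L$ coordinates.

**Lemma 5.1** *For every $L\ge1$ there are $P\le880L$ and $u_1,\dots,u_L\in\{\pm1\}^P$ such that, for every $\sigma\in\{\pm1\}^L$, some $w\in\{\pm1\}^P$ satisfies $\sigma_l\langle w,u_l\rangle\ge P/(10\sqrt L)$ for all $l$.*

Proof: Let $L'=10L+1$ and $P=80L'$. Choose $u_1,\dots,u_{L'}$ and $\sigma\in\{\pm1\}^{L'}$ uniformly at random, and put $w_j=\operatorname{sign}\sum_l\sigma_lu_{lj}$. For fixed $l$, the variables $\sigma_lu_{lj}w_j$ are independent, with mean
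$$\mu=2^{-(L'-1)}\binom{L'-1}{(L'-1)/2}\ge\frac1{\sqrt{2L'}}.$$
Call $l$ *bad* if $\sigma_l\langle w,u_l\rangle<\mu P/2$. By Hoeffding's inequality this has probability at most $e^{-\mu^2P/8}\le e^{-5}<0.007$.

Hence we can fix the $u_l$ so that at least half of all $\sigma$ have at most $0.014L'$ bad indices. There are at most $2^{0.11L'}$ index sets of size $\lfloor0.014L'\rfloor$. One such set $E$ therefore contains all bad indices of at least $2^{0.89L'-1}$ vectors $\sigma$. The number of distinct restrictions of these vectors to the complement of $E$ is at least
$$2^{0.876L'-1}>2^{0.47L'}\ge\sum_{i<L}\binom{L'}i .$$
They therefore show every pattern on some $L$ indices outside $E$. Keep the corresponding $u_l$, and note that $\mu/2\ge1/(10\sqrt L)$. ∎

Define
$$L_0=\max\big\{1,\ \min\{n,\ k^2,\ \lfloor1/(400\varepsilon^2)\rfloor\}\big\},$$
omitting the last term when $\varepsilon=0$. Then $1/\sqrt{L_0}\le\max\{1/\sqrt n,\,1/k,\,29\varepsilon\}$, so
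$$kn/\sqrt{L_0}\le29\,\Phi. \tag{6}$$

**Lemma 5.2** *For $1\le L\le L_0$ there is a $(k,\varepsilon)$-code with $L$ words and length $K\le2000k\sqrt L$.*

Proof: For $L=1$, take the all-ones word of length $2(k+1)$.

For $L\ge2$ we have $\varepsilon\le1/(20\sqrt L)$ and $\sqrt L\le k$. In the vectors of Lemma 5.1, replace $+1$ by $(1,0)$ and $-1$ by $(0,1)$. Replace each weight $w_j$ by $(w_j,-w_j)$. Inner products are unchanged. Now repeat all coordinates $t=\lceil20(k+1)\sqrt L/P\rceil$ times. Each word has $tP$ ones, and its signed inner product is at least
$$\frac{tP}{10\sqrt L}\ge\varepsilon tP+k+1.$$
The length is $2tP\le40(k+1)\sqrt L+1760L\le2000k\sqrt L$. ∎

### 5.2 Network Construction

We give the construction for all orders at once. Each coordinate of a code is represented by a product of $d$ neurons.

**Definition 5.2** *A $(g,K)$-system of $d$-sets consists of families $\mathcal M_1,\dots,\mathcal M_g$, each containing $K$ pairwise disjoint $d$-sets, such that no member of one family is contained in the union of another family. Let $R_d(g,K)$ be the least number of points on which such a system exists.*

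Clearly $R_1(g,K)=gK$. For $d=2$, a system is a graph made of $g$ edge-disjoint induced matchings of size $K$. Such graphs are called Ruzsa–Szemerédi graphs.

**Lemma 5.3** *If there is a $(k,\varepsilon)$-code with $L$ words and length $K$, then*
$$N_d(n,k,\varepsilon)\le R_d(\lceil n/L\rceil,K).$$
*The network has zero biases and weights in $\{-H,0,+H\}$, where $H=2\ln(4d\lceil n/L\rceil K)$.*

Proof: Let $g=\lceil n/L\rceil$. Take one state neuron for each point of a $(g,K)$-system, and write $\mathcal M_p=\{T_{p1},\dots,T_{pK}\}$. Assign distinct pairs $(p,l)$, with $p\le g$ and $l\le L$, to the DFA states. For $q=(p,l)$, let $\chi_i(q)=1$ exactly when $i$ lies in a set $T_{pj}$ with $v_{lj}=1$. Put $\chi_0(q)=[q\in F]$, and start the network in $\chi(q_1)$.

By Definition 5.2, the sets of the system whose product equals one at $\chi(q)$ are exactly the $T_{pj}$ with $v_{lj}=1$. Call these sets *active*.

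For a neuron $i$, a symbol $a$ and a group $p$, put $\sigma_l=2\chi_i(\delta((p,l),a))-1$, with arbitrary signs for unused pairs. Take $w$ from Definition 5.1 and set $W_{iT_{pj}a}=Hw_j$. All other weights are zero.

We show by induction that every healthy neuron is within $\eta=1/(4dgK)$ of its bit of the current code. Suppose that the state is $(p,l)$ and the symbol is $a$. First round all healthy outputs to their code bits. The active sets are disjoint, so each stuck neuron or weight removes at most one active term from the net input of $S_i$. Perturbation changes the sum of the remaining terms by at most $\varepsilon H|v_l|$. Hence $\sigma_l$ times the net input is at least
$$H(\varepsilon|v_l|+k+1)-Hk-\varepsilon H|v_l|=H.$$
Undoing the rounding changes each product by at most $d\eta$. It therefore changes the net input by at most $\frac32HgKd\eta<H/2$. If $S_i$ is healthy, its new output is within $e^{-H/2}=\eta$ of the correct bit. ∎

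The induction also allows the fault pattern to change at every step.

**Theorem 5.1** *For all large $n$, all $k\ge1$ and all $0\le\varepsilon\le1/2$,*
$$N_1(n,k,\varepsilon)=\Theta(n+k\sqrt n+\varepsilon kn),$$
*with absolute constants. The lower bound holds for DFAs with $2n-6$ symbols.*

Proof: Theorem 4.1 gives the lower bound. Lemmas 5.2 and 5.3 with $L=L_0$ give at most $4000kn/\sqrt{L_0}$ neurons, which is $O(\Phi)$ by (6). ∎

In particular, $O(n)$ neurons suffice for all $n$-state DFAs exactly when $k=O(\min\{\sqrt n,1/\varepsilon\})$.

## 6 HIGHER-ORDER DESIGNS

With products of $d\ge2$ neurons, different groups can share neurons, provided that no group activates a product belonging to another. By Lemma 5.3, it remains to bound $R_d$.

### 6.1 Dense Systems of Products

The next lemma is due to Alon, Moitra and Sudakov [3]. We repeat their geometric argument in a short form that covers every $N$.

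**Lemma 6.1** *There are graphs on $N$ vertices with $(1-o(1))\binom N2$ edges that can be partitioned into at most $N^{1+o(1)}$ induced matchings.*

Proof: Let $C=\lceil(\ln N)^{1/5}\rceil$ and $\nu=\lceil\ln N/\ln C\rceil$. Let $\mu$ be the mean of $\|x-y\|^2$ for independent uniform $x,y\in\{1,\dots,C\}^\nu$. Join distinct points when $\big|\|x-y\|^2-\mu\big|\le\nu$. By Chebyshev's inequality, the fraction of missing edges is $O(C^4/\nu)=o(1)$.

The edges whose endpoints have a given sum $z$ form a matching. Every vertex $x$ of this matching satisfies $\|2x-z\|^2\le\mu+\nu$. If two such vertices $x,y$ are adjacent, then
$$4\|x+y-z\|^2=2\|2x-z\|^2+2\|2y-z\|^2-4\|x-y\|^2\le8\nu .$$
The integer vector $x+y-z$ thus has $\ell_1$-norm at most $2\nu$. There are at most $2^\nu\binom{3\nu}{\nu}\le16^\nu$ such vectors. Each edge of the matching is therefore joined to at most $2\cdot16^\nu$ others, and greedy coloring splits the matching into at most $3\cdot16^\nu$ induced matchings.

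There are at most $(2C)^\nu$ sums, so the total is at most $3(32C)^\nu=N^{1+o(1)}$. Finally, restrict the graph to $N$ vertices that span at least the average edge density. ∎

Passing from edges to cliques extends this to every $d$.

**Lemma 6.2** *Fix $d\ge2$ and $\gamma>0$. If $gK$ is large, then*
$$R_d(g,K)\le\big\lceil\max\{(1+\gamma)(d!\,gK)^{1/d},\ K^{1+\gamma}\}\big\rceil .$$

Proof: Let $N$ be the right side. Take the graph of Lemma 6.1, order its vertices, and regard its induced matchings as colors. The graph has $(1-o(1))\binom Nd$ cliques of size $d$. The *type* of a clique $x_1<\dots<x_d$ is the list of colors of $x_1x_2,\dots,x_1x_d$. There are at most $N^{d-1+o(1)}$ types.

Fix a type, and let $X_j$ be the set of $j$-th vertices of its cliques. Each $X_j$ consists only of smaller endpoints, or only of larger endpoints, of one induced matching. It is therefore independent. It follows that a $d$-clique inside $X=\bigcup_jX_j$ has exactly one vertex in each $X_j$, and that none of its vertices lies in two of these sets. Every vertex of $X$ lies in such a clique, so the $X_j$ are pairwise disjoint.

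Within the type, any $x_j$ determines $x_1$, and $x_1$ determines the clique. Hence the cliques of the type are pairwise disjoint.

Now consider any $d$-clique in $X$, with vertices $y_j\in X_j$. For $j\ge2$, the color that the type assigns to $x_1x_j$ covers both $y_1$ and $y_j$. That color is an induced matching, so it contains the edge $y_1y_j$. The clique is therefore the member of the type with first vertex $y_1$. Thus $X$ contains no $d$-cliques of other types.

Split each type into families of $K$ cliques, discarding fewer than $K$ from each type. These families satisfy Definition 5.2. Since $K\le N^{1/(1+\gamma)}$, their number is at least
$$(1-o(1))\frac{N^d}{d!\,K}-N^{d-1+o(1)}=(1-o(1))\frac{N^d}{d!\,K}\ge g. \qquad ∎$$

### 6.2 Sigmoidal Networks

**Theorem 6.1** *Fix $d\ge2$ and $\gamma>0$, and put $\Psi=k+\min\{k/\varepsilon,\ (k^2n)^{1/(d+1)}\}$, where $k/0=\infty$. For all large $n$, all $k\ge1$ and all $0\le\varepsilon\le1/2$,*
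$$\Omega(\Phi^{1/d}+k)\le N_d(n,k,\varepsilon)\le O(\Phi^{1/d}+\Psi^{1+\gamma}).$$

Proof: The lower bound is Theorem 4.1. For the upper bound, let
$$\lambda=(n/k^{d-1})^{1/(d+1)},\qquad L=\min\{L_0,\ \max\{1,\lfloor\lambda^2\rfloor\}\}.$$
Note that $k\lambda=(k^2n)^{1/(d+1)}$. Since $\sqrt L\le1/\varepsilon$ and $\sqrt L\le\max\{1,\lambda\}$, Lemma 5.2 gives a code of length $K=O(\Psi)$. With $g=\lceil n/L\rceil$ we have $gK=O(kn/\sqrt L)$.

If $L=L_0$, then $gK=O(\Phi)$ by (6). Otherwise $\lambda/\sqrt2\le\sqrt L\le1/\varepsilon$, so $k\lambda=O(\Psi)$ and
$$gK=O(kn/\lambda)=O((k\lambda)^d)=O(\Psi^d).$$
Lemmas 5.3 and 6.2 complete the proof. ∎

**Corollary 6.1** *Fix $d\ge2$, $0<\varepsilon\le1/2$ and $\beta>0$. As $n\to\infty$,*
$$N_d(n,k,\varepsilon)=\Theta((kn)^{1/d})\quad\text{for }1\le k\le n^{1/(d-1)-\beta},$$
*and $N_d(n,k,\varepsilon)=((kn)^{1/d}+k)^{1+o(1)}$ for all $k\ge1$.*

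Proof: Here $\Phi=\Theta(kn)$ and $\Psi=O(k)$. In the stated range, $k^{1+\gamma}\le(kn)^{1/d}$ for a sufficiently small $\gamma$. The second statement follows because $\gamma$ is arbitrary. ∎

### 6.3 Boolean Networks

We now return to the model in which [12] argues for replication, and allow higher-order products. In a *Boolean network of order $d+1$*, every neuron $i$ and symbol $a$ have a family $\mathcal T_{ia}$ of nonempty sets of at most $d$ neurons, and
$$S_i^{(t+1)}=\bigvee_{T\in\mathcal T_{ia}}\ \bigwedge_{j\in T}S_j^{(t)} .$$
For $d=1$ this is equation (48) of [12]. Let $B_d(n,k)$ be the least number of state neurons that suffices to recognize the language of every $n$-state DFA when any set of at most $k$ state neurons is stuck.

**Theorem 6.2** *For $n\ge5$ and $k,d\ge1$,*
$$B_d(n,k)\le R_d(n,k+1)\qquad\text{and}\qquad\sum_{j=1}^d\binom{B_d(n,k)}{j}\ge(k+1)(n-3).$$
*For third-order networks,*
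$$\tfrac14R_2(n-3,k+1)\le B_2(n,k)\le R_2(n,k+1).$$

Proof: For the upper bound, take an $(n,k+1)$-system with one family $\mathcal M_q$ for each state. Let $\chi(q)$ be the indicator of the union of $\mathcal M_q$, with $\chi_0(q)=[q\in F]$, and start in $\chi(q_1)$. Put all members of $\mathcal M_q$ into $\mathcal T_{ia}$ whenever $\chi_i(\delta(q,a))=1$. In state $q$, at least one member of $\mathcal M_q$ avoids the stuck neurons, and no member of another family is active. So all healthy neurons are updated correctly.

For the lower bounds, take a network with $N$ state neurons for $M_A$, where $A$ is the identity matrix. Let $V_u$ be the set of neurons that are on after $a_u$ in the fault-free run. It excludes $S_0$, because the string $a_u$ is rejected. Let $\mathcal E_u$ consist of the members of $\mathcal T_{0a'_u}$ that are contained in $V_u$.

For $v\ne u$, no member of $\mathcal E_u$ is contained in $V_v$, because $a_va'_u$ is rejected. In particular, the families $\mathcal E_u$ are pairwise disjoint.

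Suppose that a set $Z$ of at most $k$ state neurons is stuck. By monotonicity, the neurons that are on after $a_u$ lie in $V_u\setminus Z$. Since $a_ua'_u$ is still accepted, some member of $\mathcal E_u$ avoids $Z$. As this holds for every $Z$, we get $|\mathcal E_u|\ge k+1$, which proves the counting bound.

For the same reason, the union of a maximal disjoint subfamily of $\mathcal E_u$ has more than $k$ points. If $d=2$, we can therefore keep $\lceil(k+1)/2\rceil$ disjoint members of each $\mathcal E_u$. Give every neuron $j$ a new twin $j'$, and replace each singleton $\{j\}$ by $\{j,j'\}$. This produces an $(n-3,\lceil(k+1)/2\rceil)$-system of pairs on $2N$ points. Taking two disjoint copies and merging corresponding families gives $R_2(n-3,k+1)\le4N$. ∎

For $d=1$, the theorem confirms the conclusion of [12] within the Boolean model. For fixed $d\ge2$, the design has $O(k^2mn)$ nonzero weights. This is the same order as the pairwise orthogonal design of [12].

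**Corollary 6.2** *Fix $d\ge2$ and $\beta>0$. If $n\to\infty$ and $1\le k\le n^{1/(d-1)-\beta}$, then*
$$B_d(n,k)=(1+o(1))\,\big(d!\,(k+1)n\big)^{1/d}.$$
*For $d=2$ the formula fails at $k=n$: we have $B_2(n,n)=n^{1+o(1)}$, but $B_2(n,n)/n\to\infty$.*

Proof: The two asymptotic formulas follow from Theorem 6.2 and Lemma 6.2, with $\gamma$ arbitrarily small. For the last claim we use the theorem of Ruzsa and Szemerédi [14] (see also [3, section 3.1]). It states that, for fixed $c>0$ and large $N$, no graph on $N$ vertices consists of at least $cN$ edge-disjoint induced matchings of size at least $cN$. Hence $R_2(n-3,n+1)/n\to\infty$. ∎

## 7 SUMMARY

We have determined, up to a constant factor, the worst-case number of neurons that a second-order network needs when stuck-at-zero faults and weight perturbations occur together. Replication is optimal when the relative weight error is a fixed constant. With exact weights, it can be improved by a factor of order $\min\{k,\sqrt n\}$. Higher-order products improve on replication even when the weights are inaccurate. Table 1 collects the tight bounds.

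| network | order | state neurons | range |
|---|---|---|---|
| Boolean, as in [12] | 2 | $(1+o(1))(k+1)n$ | all $k\ge1$ |
| sigmoidal | 2 | $\Theta(n+k\sqrt n+\varepsilon kn)$ | all $k\ge1$, $0\le\varepsilon\le1/2$ |
| sigmoidal | $d+1$ | $\Theta((kn)^{1/d})$ | fixed $0<\varepsilon\le1/2$, $k\le n^{1/(d-1)-\beta}$ |
| Boolean | $d+1$ | $(1+o(1))(d!(k+1)n)^{1/d}$ | $k\le n^{1/(d-1)-\beta}$ |

Table 1: **Optimal Worst-Case Sizes.** Here $n\to\infty$, and $d\ge2$ and $\beta>0$ are fixed. Networks take one step per symbol and have one response neuron. Upper bounds hold over every alphabet; lower bounds use $2n-6$ symbols.

Our lower bounds do not determine the size needed over a fixed alphabet or with several steps per symbol. Theorem 6.1 also leaves a polynomial gap when the weights are very accurate and the faults are numerous. We expect that its extra term is needed, at least for binary state encodings.

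**Conjecture 7.1** *Fix $d\ge2$. Networks of order $d+1$ that maintain a binary state encoding, as in Corollary 4.1(b), under $k$ stuck neurons need $(k^2n)^{1/(d+1)-o(1)}$ neurons in the worst case, even with exact weights.*

## References

[1] N. Alon, A. Dewdney, and T. Ott, "Efficient simulation of finite automata by neural nets," *Journal of the ACM*, vol. 38, 1991.

[2] N. Alon, P. Frankl, and V. Rödl, "Geometrical realization of set systems and probabilistic communication complexity," in *Proceedings of FOCS*, 1985.

[3] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," *Journal of the European Mathematical Society*, vol. 15, 2013. arXiv:1111.0253.

[4] S. Ben-David, N. Eiron, and H. Simon, "Limitations of learning via embeddings in Euclidean half spaces," *Journal of Machine Learning Research*, vol. 3, 2002.

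[5] M. Cotteret, H. Greatorex, M. Ziegler, and E. Chicca, "Vector symbolic finite state machines in attractor neural networks," arXiv:2212.01196, 2022.

[6] J. Elton, "Sign-embeddings of $\ell_1^n$," *Transactions of the American Mathematical Society*, vol. 279, 1983.

[7] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM Journal on Computing*, vol. 35, 2006.

[8] B. Horne and D. Hush, "Bounds on the complexity of recurrent neural network implementations of finite state machines," *Neural Networks*, vol. 9, 1996.

[9] P. Indyk, "Optimal simulation of automata by neural nets," in *Proceedings of STACS*, 1995.

[10] S. Shelah, "A combinatorial problem; stability and order for models and theories in infinitary languages," *Pacific Journal of Mathematics*, vol. 41, 1972.

[11] C. Norton, "Universal construction and exact self-reproduction in ternary McCulloch-Pitts networks," arXiv:2610.12251, 2026.

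[12] C. Omlin and C. Giles, "Fault-tolerant implementation of finite-state automata in recurrent neural networks," technical report.

[13] N. Raviv, S. Jain, P. Upadhyaya, J. Bruck, and A. Jiang, "CodNN – Robust neural networks from coded classification," in *Proceedings of ISIT*, 2020. arXiv:2004.10700.

[14] I. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, vol. II, North-Holland, 1978.

[15] N. Sauer, "On the density of families of sets," *Journal of Combinatorial Theory, Series A*, vol. 13, 1972. The lemma was proved independently in [10].

[16] H. Sompolinsky, "Neural networks with nonlinear synapses and a static noise," *Physical Review A*, vol. 34, 1986.

[17] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.
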